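\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{hypothesis}[lemma]{Hypothesis}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathcal R}
\newcommand{\C}{\mathcal C}
\newcommand{\U}{\mathcal U}
\newcommand{\La}{\mathcal L}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\Lim}{Lim}

\title{2BSDE with a partially specified erratic horizon\\ and duality for stochastic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
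\maketitle

\begin{abstract}
We study stochastic control up to a default time whose hazard is known only conditionally on a covariate, such as time alone or the current state. The remaining dependence between the default and the state is unknown. The class of models may be non-dominated; it is analytic and stable under mixtures and changes of stopping time. For a continuous, possibly exploding hazard and any non-negative Borel path-dependent payoff with finite value, we prove duality with an unconstrained problem of control and stopping. The dual is attained by a function $U$ of the covariate alone, which is Borel when the occupation measures of the covariate are dominated. For arbitrary covariates, a universally measurable $U$ exists if a medial limit does, and a Borel one may not. In the first case, for martingale models with volatility in a fixed bounded set, $U$ is the jump integrand of a minimal solution to a second-order BSDE. The main tool is a recalibration theorem. If the cumulative hazard at default is bounded, a model with calibration error $\eps$ lies within total variation distance $O(\eps\log(1/\eps)/\log\log(1/\eps))$ of an exactly calibrated one, and this order is optimal.
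\end{abstract}

\section{Introduction}

\subsection{Second order BSDE with erratic horizon}

Second-order backward stochastic differential equations (2BSDE for short) represent the value of control problems in which the volatility of a process $X$ is controlled or ambiguous, see \cite{STZ,PTZ}. Gennaro and Mastrolia \cite{GM} stop such problems at an \emph{erratic horizon}, that is, a default time $\tau$ which cannot be read from the path of $X$. Their $\mathcal P_0$-density hypothesis requires all models to agree on the conditional law of $\tau$ given the past of $X$. The process $H_t=\ind_{\{\tau\le t\}}$ then has the same compensator $\Lambda_{t\wedge\tau}$ in every model. The decomposition of \cite{KLN} reduces the problem to a 2BSDE without default, and one jump integrand $U$ serves all models. A common intensity also underlies the robust reduced-form framework of \cite{BZ}. In the general theory of 2BSDE with jumps of \cite{PRS}, the compensator and the jump integrand both depend on the model, and the family of models is stable under conditioning and pasting.

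\subsection{Horizons whose hazard is known given a covariate}

Data on a horizon rarely determine its law given the whole past. A credit curve gives the law of $\tau$. A survival regression \cite{Cox} gives the hazard conditionally on a covariate $S_t$. If $\lambda^\Q$ is the default intensity in a model $\Q$, this information reads, informally,
\begin{equation}\label{intro:cal}
\E^\Q[\lambda^\Q_t\,|\,S_t,\ \tau\ge t]=\lambda(t,S_t).
\end{equation}
The same constraint defines stochastic local intensity models \cite{ALL}. The dependence which it leaves open is known as wrong-way risk \cite{GY}. Since \eqref{intro:cal} averages over different paths, the models satisfying it are in general not stable under conditioning, and the theories above do not apply to them.

\subsection{Stopping under a constraint in law}

The closest earlier works concern one model, Brownian motion, and the constraint that $\tau$ has a given law. This is distribution-constrained optimal stopping. It is treated by dynamic programming in \cite{BM,Kal} and by a monotonicity principle in \cite{BEES}; see also \cite{DZ} for rewards involving the running maximum. A duality for semicontinuous payoffs, without attainment, is stated in \cite[Remark 3.8]{BEES}. For the different constraint that $X_\tau$ has a given law, Beiglb\"ock, Nutz and Stebegg \cite{BNS} obtain duality and attainment for Borel payoffs of one-dimensional Brownian motion, in the spirit of Kellerer's theorem \cite{Kel}. Our goal is such a result for \eqref{intro:cal}, with a path-dependent covariate and a non-dominated class of models.

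\subsection{Contribution: duality and 2BSDE for a partially specified horizon}

\paragraph{Contribution and structure.} Section~\ref{sec:math} introduces a class $\R$ of laws of $(X,\tau)$ which is analytic and stable under mixtures and changes of stopping time. Given a covariate $S$ and a continuous cumulative hazard $\Lambda$, it defines the subclass $\C$ of \emph{calibrated} laws, a rigorous form of \eqref{intro:cal}. No density or intensity is assumed for $\tau$, and no integrability for $\Lambda$. Section~\ref{sec:main} proves three results.

\begin{itemize}
\item \emph{Recalibration} (Theorem~\ref{thm:recal}). If $\Lambda_\tau$ is bounded and the calibration error is $\eps$ in total variation, exact calibration is restored by changing $\tau$ with probability $O(\eps\log(1/\eps)/\log\log(1/\eps))$.

\item \emph{Duality and attainment} (Theorem~\ref{thm:dual}). For every Borel payoff $\xi\ge0$ with finite value,
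\[
\sup_{\Q\in\C}\E^\Q[\xi_\tau]=\min_U\ \sup_{\Q}\ \E^\Q\Big[\big(\xi_\tau-U(S_\tau)\ind_{\{\tau<\infty\}}\big)^++\int_0^\tau U(S_t)\,d\Lambda_t\Big].
\]
On the right, $\Q$ ranges over the laws in $\R$ with $\Lambda_\tau$ bounded. The minimiser is Borel if the occupation measures of $S$ are dominated. For an arbitrary covariate it is universally measurable, provided that a medial limit exists.

\item \emph{2BSDE} (Theorem~\ref{thm:2bsde}). Suppose that the occupation measures are dominated and that $\R$ consists of the martingale laws with volatility in a fixed bounded set. The value, when finite, is the least initial value of a non-negative solution to
\begin{equation}\label{intro:2bsde}
Y_t=\xi_\tau+\int_{t\wedge\tau}^\tau U(S_s)\,d\Lambda_s-\int_{t\wedge\tau}^\tau Z_s\cdot dX_s-\int_{t\wedge\tau}^\tau U(S_s)\,dH_s+K^\Q_\tau-K^\Q_{t\wedge\tau},
\end{equation}
and a solution with this initial value satisfies $\inf_{\Q\in\C}\E^\Q[K^\Q_\tau]=0$.
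\end{itemize}

The jump integrand is thus common to all models, as in \cite{GM}, and it depends only on the variables given which the hazard is known. Section~\ref{sec:control} applies the duality to volatility control and to ambiguity. When only the law of $\tau$ is known, this law has no finite atom and $0\le\xi\le1$, we obtain a deterministic $U$ with $|U|\le1$. Appendix~\ref{app} shows that the recalibration rate is optimal, and that a Borel minimiser may not exist without domination.

The scope differs from \cite{GM} in two further respects. The generator of \eqref{intro:2bsde} does not depend on $(Y,Z)$: drift control and running costs are handled through Theorem~\ref{thm:dual}. We also make no claim of uniqueness for $(Z,U)$.

\paragraph{Methodological contributions.} The calibrated class need not be closed, and it has no dynamic programming principle. The recalibration theorem replaces both properties. Its difficulty is that a default added at one value of the covariate removes a later default at another value, so that errors propagate. The second new ingredient is a truncation estimate for multipliers, which gives attainment and removes the bounds on $\xi$ and $\Lambda$. The other tools are classical. Our minimax lemma follows the proof of Choquet's capacitability theorem, which is also used in \cite{Kel,BNS} and, with medial limits, in Mokobodzki's separation of sets of measures \cite{DM}. The construction of $Z$ follows \cite{NN,Nutz15}.

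\section{Mathematical framework and Definitions}\label{sec:math}

\subsection{Probabilistic framework}

Let $\Omega$ be the space of continuous paths from $[0,\infty)$ to $\mathbb R^d$ starting at $0$, with canonical process $X$ and canonical filtration $\F$. A map of $(t,\omega)$ is \emph{non-anticipative} if it is Borel and depends on $\omega$ only through $\omega_{\cdot\wedge t}$. It is then $\F$-predictable.

On $\bar\Omega:=\Omega\times[0,\infty]$, let $\tau$ be the second coordinate and let $\G$ be the filtration generated by $X$ and $H$. For a law $\Q$ on $\bar\Omega$, we write $\G^\Q$ for the usual augmentation. A \emph{randomised stopping time} is a stopping time of the usual augmentation of $(\mathcal G_t\vee\sigma(\vartheta))_t$, where $\vartheta$ is an independent uniform variable on $[0,1]$. We fix a class $\R$ of laws on $\bar\Omega$, and the following assumption holds throughout.

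\begin{assumption}\label{ass:R}
\begin{enumerate}[label=(\roman*)]
\item $\R$ is non-empty and analytic.
\item The barycentre of every probability measure carried by $\R$ belongs to $\R$.
\item If $\Q\in\R$ and $\theta$ is a randomised stopping time under $\Q$, the law of $(X,\theta)$ belongs to $\R$.
\end{enumerate}
\end{assumption}

Condition (iii) says that $\R$ restricts the dynamics of $X$ and leaves the timing of the default free.

\medskip\noindent\textbf{Example.} Let $\hat\sigma$ be the density of the pathwise quadratic variation of $X$, see \cite{Kar}. Let $\Sigma_t(\omega)$ be uniformly bounded sets of positive semi-definite matrices with non-anticipative graph. Let $B_t(\omega)\subset\mathbb R^d$ be uniformly bounded convex compact sets with non-anticipative support function $h_t(z)$. We denote by $\R(B,\Sigma)$ the set of laws under which $X$ is a $\G$-semimartingale with absolutely continuous characteristics, drift in $B_t$ and $\hat\sigma_t\in\Sigma_t$.

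Membership means that a fixed Borel set of paths has full measure and that $z\cdot X-\int_0^\cdot h_s(z)ds$ is a $\G$-supermartingale for each rational $z$. This amounts to countably many linear inequalities in $\Q$, and the moments of $X_t$ are bounded uniformly over the class. The supermartingales are $\F$-adapted, so they remain supermartingales in the filtration generated by $(X,\theta)$. Hence $\R(B,\Sigma)$ satisfies Assumption~\ref{ass:R} when it is non-empty.

\subsection{Covariates and calibration}

We fix two non-anticipative processes. The \emph{covariate} $(S_t)_{t<\infty}$ takes values in a Polish space $E$. The \emph{hazard} $\Lambda$ has continuous non-decreasing paths from $[0,\infty]$ to $[0,\infty]$, with $\Lambda_0=0$. The measure $d\Lambda$ lives on $\{\Lambda<\infty\}$. We set
\[
\zeta_l:=\inf\{t:\Lambda_t>l\},\qquad \R_l:=\{\Q\in\R:\ \Lambda_\tau\le l,\ \Q\text{-a.s.}\}.
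\]
For a function $f$ on $E$ we write $f_t:=f(S_t)$ and $f_\infty:=0$. The default measure and the occupation measure of $\Q$ are the measures on $E$ given by
\[
k_\Q(f):=\E^\Q[f_\tau],\qquad o_\Q(f):=\E^\Q\Big[\int_0^\tau f_t\,d\Lambda_t\Big].
\]

\begin{definition}[Calibrated model]
A law $\Q\in\R$ is calibrated if $k_\Q=o_\Q$. We denote by $\C$ the set of calibrated laws.
\end{definition}

The Cox time $\inf\{t:e^{-\Lambda_t}\le\vartheta\}$ gives a calibrated law, so $\C\neq\emptyset$. Every $\Q\in\C$ satisfies $\E^\Q[\Lambda_\tau]\le1$.

\begin{hypothesis}\label{hyp}
One of the following conditions holds.
\begin{enumerate}
\item[(D)] There is a probability $m$ on $E$ such that $o_\Q\ll m$ for all $\Q\in\R$.
\item[(M)] A medial limit exists.
\end{enumerate}
\end{hypothesis}

For functions on $E$, \emph{measurable} means Borel under (D) and universally measurable otherwise. Condition (D) asks for no domination of $\R$ or of the measures $k_\Q$.

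A medial limit is a linear functional on bounded sequences which lies between $\liminf$ and $\limsup$ and has the following property. Applied pointwise to a uniformly bounded sequence of universally measurable functions, it gives a universally measurable function and commutes with integration against any finite measure. It exists under the continuum hypothesis \cite{Meyer}, and is the tool used in \cite{Nutz12} to aggregate stochastic integrals.

\medskip\noindent\textbf{Examples.}
\begin{enumerate}[label=(\arabic*)]
\item \emph{Known law.} Let $\mu$ be a law on $(0,\infty]$ with no finite atom, $S_t=t$ and $\Lambda_t=-\log\mu((t,\infty])$. Calibration reads $\Q(\tau\in dt)=\Q(\tau\ge t)\,d\Lambda_t$, which is equivalent to $\tau\sim\mu$. Condition (D) holds.
\item \emph{Local intensity.} Let $S_t=(t,X_t)$ and $d\Lambda_t=\lambda(t,X_t)dt$, with $\lambda$ locally bounded. When $\tau$ has an intensity, calibration is \eqref{intro:cal}. If $\R=\R(B,\Sigma)$ is uniformly elliptic, Krylov's estimate \cite[Chapter 2]{Kry} shows that $(t,X_t)$ spends no time in Lebesgue-null sets, so (D) holds.
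\item \emph{Ratings.} Condition (D) also holds if $d\Lambda\ll dt$ and $S$ consists of time and a countably valued, possibly path-dependent, process.
\item \emph{Whole past.} If $S_t=(t,X_{\cdot\wedge t})$, calibration means that $\Lambda_{\cdot\wedge\tau}$ is the $\G$-compensator of $H$, as in \cite{GM}. Here (D) generally fails and (M) is used.
\end{enumerate}

\subsection{Formulation and Definition}

A \emph{payoff} is a non-anticipative map $\xi:[0,\infty]\times\Omega\to[0,\infty)$. Its value is
\[
V_0(\xi):=\sup_{\Q\in\C}\E^\Q[\xi_\tau].
\]
To obtain a horizon $T\wedge\tau$, include time in $S$ and keep $\Lambda$ constant after $T$. Then $\tau\in[0,T]\cup\{\infty\}$ under calibrated laws, and $\xi_\infty$ is the payment on survival.

Let $\U$ be the set of measurable $U:E\to(-\infty,\infty]$ which are $o_\Q$-integrable for all $\Q\in\bigcup_l\R_l$. For such $U$ and $\Q$, we set
\[
\La_\xi(\Q,U):=\E^\Q\big[(\xi_\tau-U_\tau)^+\big]+o_\Q(U),\qquad \Psi(\xi,U):=\sup_{l}\sup_{\Q\in\R_l}\La_\xi(\Q,U).
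\]
Thus $\Psi(\xi,U)$ is the value of a problem of control and stopping with no calibration constraint. One may read $U(S_t)$ as an amount of default protection, bought at the premium $U(S_t)d\Lambda_t$.

\begin{definition}[2BSDE with a partially specified horizon]\label{def:2bsde}
Let $\R=\R(\{0\},\Sigma)$. A solution with initial value $y\in[0,\infty)$ is a tuple $(Y,Z,U,(K^\Q))$, with $U\in\U$ Borel, such that for every $\Q\in\R$ with $\Lambda_\tau<\infty$ a.s.:
\begin{enumerate}[label=(\arabic*)]
\item $Z$ is predictable for the $\Q$-augmentation of $\F$ and $X$-integrable on $[0,\tau]$;
\item $Y$ and $K^\Q$ are non-negative, c\`adl\`ag and $\G^\Q$-adapted, and $K^\Q$ is non-decreasing;
\item $\Q$-a.s., $Y_t=\xi_\tau$ for $t\in[\tau,\infty]$ and
\begin{equation}\label{eq:2bsde}
Y_t+K^\Q_t=y+\int_0^{t\wedge\tau}Z_s\cdot dX_s-\int_0^{t\wedge\tau}U_s\,d\Lambda_s+U_\tau\ind_{\{\tau\le t\}},\qquad t\in[0,\infty].
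\end{equation}
\end{enumerate}
The solution is minimal if no solution has a smaller initial value.
\end{definition}

We allow $K^\Q_\tau=\infty$ on $\{U_\tau=\infty\}$. This event is null for $\Q\in\C$, and \eqref{eq:2bsde} is then the forward form of \eqref{intro:2bsde}.

\begin{remark}
We use two classical theorems in the following form.

\emph{Minimax} \cite{Sion}: if $J$ is affine and continuous in a variable ranging over a convex compact set, and convex in a second variable ranging over a convex set, then $\max\inf J=\inf\max J$.

\emph{Section} \cite[IV.84]{DM}: an optional set contains the graph of a stopping time which is finite on all of its projection on the sample space, except for an event of arbitrarily small probability.
\end{remark}

\section{Recalibration, duality and existence}\label{sec:main}

\subsection{Recalibration of an erratic horizon}

Let $\|\cdot\|$ be the total variation norm and define
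\[
\varpi(\eps):=\inf_{N\ge1}\Big\{(2N+1)\eps+\frac{2^N}{N!}\Big\}.
\]
Taking the first $N$ with $2^N/N!\le\eps$ shows that $\varpi(\eps)=O(\eps\log(1/\eps)/\log\log(1/\eps))$ as $\eps\to0$. The main case of the next theorem is $p=1$. The weight $p$ will account for the positive part in $\La$.

\begin{theorem}[Recalibration]\label{thm:recal}
Let $\Q\in\R_l$ and let $p$ be a $\mathcal G^\Q_\tau$-measurable variable in $[0,1]$. Set $k^p(f):=\E^\Q[pf_\tau]$ and $\eps:=\|k^p-o_\Q\|$. There exists a randomised stopping time $\tau'$ such that the law of $(X,\tau')$ is calibrated and
\[
\E^\Q\Big[\big(p-\Q(\tau'=\tau\,|\,X,\tau)\big)^+\Big]\le(l+3)\varpi(\eps).
\]
In particular, $\Q(\tau'\ne\tau)\le(l+3)\varpi(\eps)$ if $p=1$. For any $p$ and any payoff $\xi\le n$,
\begin{equation}\label{eq:recalvalue}
\E^\Q[p\,\xi_\tau]\le V_0(\xi)+n(l+3)\varpi(\eps).
\end{equation}
\end{theorem}

\begin{proof}
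We first add defaults before $\tau$, until no value of the covariate has too few. We then postpone the defaults in excess. We write $o:=o_\Q$.

\medskip\textit{Step 1. Added defaults.} Let $\mathcal K$ be the set of predictable processes $\kappa$ such that
\[
0\le\kappa_t\le w_t:=1-\int_0^{t\wedge\tau}\kappa_s\,d\Lambda_s,
\]
almost everywhere for the finite measure $d\Q\,\ind_{\{t\le\tau\}}d\Lambda_t$. This set is convex, bounded and closed in $L^2$, hence weakly compact. Note that $w_t\ge e^{-\Lambda_t}$. For $\kappa\in\mathcal K$ and a bounded Borel $f\ge0$, set
\[
\tilde k(f):=\E[pw_\tau f_\tau],\qquad \tilde o(f):=\E\Big[\int_0^\tau(w_t-\kappa_t)f_t\,d\Lambda_t\Big],\qquad J(\kappa,f):=\E[w_\tau]+\tilde k(f)-\tilde o(f).
\]
The map $J$ is affine in each variable and weakly continuous in $\kappa$.

\medskip\textit{Step 2. For every $f$, $\max_\kappa J(\kappa,f)\ge1-\varpi(\eps)$.} Fix $c\ge2$ and choose $\kappa=w\ind_{\{f(S)>c\}}$. Then $w_\tau=e^{-x}$, where $x:=\int_0^\tau\ind_{\{f_t>c\}}d\Lambda_t$, and
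\[
\tilde o(f)\le o(f\ind_{\{f\le c\}})=o(f\wedge c)-c\,\E[x].
\]
Since $k^p(f\wedge c)-o(f\wedge c)\ge-c\eps$, we get
\begin{equation}\label{eq:J}
J(\kappa,f)\ge1-c\eps+\E\big[cx-(1-e^{-x})\big(1+p(f_\tau\wedge c)\big)\big].
\end{equation}
Let $\pi:=p\ind_{\{f_\tau>c-2\}}\in[0,1]$, so that $1+p(f_\tau\wedge c)\le c-1+2\pi$. We claim that
\[
cx-(1-e^{-x})(c-1+2\pi)\ge x-\frac{4\pi}{c+1}.
\]
Both sides are affine in $\pi$. The case $\pi=0$ follows from $1-e^{-x}\le x$, and the case $\pi=1$ from
\[
\max_{x\ge0}\big\{(c+1)(1-e^{-x})-(c-1)x\big\}=2-(c-1)\log\frac{c+1}{c-1}\le\frac4{c+1}.
\]
Now take $c=2j$ with $j\ge1$, and set $a_j:=k^p(\{f>2j\})$. We have $\E[\pi]=a_{j-1}$ and $\E[x]=o(\{f>2j\})\ge a_j-\eps$. Hence \eqref{eq:J} gives
\[
\max_\kappa J(\kappa,f)\ge1-(2j+1)\eps+a_j-\frac2j\,a_{j-1}.
\]
Fix $N\geq1$. If $a_j\ge\frac2ja_{j-1}$ for some $j\le N$, the maximum is at least $1-(2N+1)\eps$. Otherwise $\frac2Na_{N-1}\le2^N/N!$, because $a_0\le1$, and $j=N$ gives the lower bound $1-(2N+1)\eps-2^N/N!$. This proves Step 2.

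\medskip\textit{Step 3. Minimax.} By the minimax theorem, a single $\kappa\in\mathcal K$ satisfies $J(\kappa,f)\ge1-\varpi(\eps)$ for all $f$. Taking $f=0$, and then large multiples of an arbitrary $f$, we obtain
\[
\delta:=\E[1-w_\tau]\le\varpi(\eps),\qquad \tilde o\le\tilde k.
\]

\textit{Step 4. The new default time.} Let $q:=d\tilde o/d\tilde k$, chosen Borel with values in $[0,1]$. Set $\tilde p:=pw_\tau q(S_\tau)$ on $\{\tau<\infty\}$ and $\tilde p:=pw_\tau$ on $\{\tau=\infty\}$. For $t<\infty$, define
\[
\bar w_t:=w_t\ind_{\{t<\tau\}}+(w_\tau-\tilde p)e^{-(\Lambda_t-\Lambda_\tau)}\ind_{\{t\ge\tau\}},\qquad \tau':=\inf\{t:\bar w_t\le\vartheta\}.
\]
The process $\bar w$ is adapted, right-continuous and non-increasing. So $\tau'$ is a randomised stopping time, and $\Q(\tau'>t\,|\,X,\tau)=\bar w_t$. For a bounded Borel $f\geq0$, we have $\E[\tilde pf_\tau]=\tilde k(qf)=\tilde o(f)$. Therefore
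\begin{align*}
\E[f_{\tau'}]&=\E\Big[\int_0^\tau\kappa_tf_t\,d\Lambda_t\Big]+\tilde o(f)+\E\Big[\int_\tau^\infty\bar w_tf_t\,d\Lambda_t\Big]\\
&=\E\Big[\int_0^\infty\bar w_tf_t\,d\Lambda_t\Big]=\E\Big[\int_0^{\tau'}f_t\,d\Lambda_t\Big].
\end{align*}
With Assumption~\ref{ass:R}(iii), this shows that the law of $(X,\tau')$ is calibrated.

Next, $\Q(\tau'=\tau\,|\,X,\tau)\ge\tilde p$ and $\tilde p\le p$, and
\begin{equation}\label{eq:loss}
\E[p-\tilde p]\le\delta+\tilde k(E)-\tilde o(E).
\end{equation}
We have $\tilde k(E)\le k^p(E)\le o(E)+\eps$. Since $\Lambda_\tau\le l$,
\[
\tilde o(E)=o(E)-\E\Big[\int_0^\tau(1-w_t)d\Lambda_t\Big]-\delta\ge o(E)-(l+1)\delta.
\]
Thus $\E[p-\tilde p]\le\eps+(l+2)\delta\le(l+3)\varpi(\eps)$. Finally, \eqref{eq:recalvalue} follows from $\E[\tilde p\,\xi_\tau]\le\E[\xi_{\tau'}]\le V_0(\xi)$.
\end{proof}

\subsection{A priori estimates and truncation}

Given $U$ and $n,c,j>0$, we write
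\[
U^{n,c}:=(U\wedge n)\vee(-c),\qquad C_t:=\int_0^t(1+|U_s|)\,d\Lambda_s,\qquad\rho_j:=\inf\{t:C_t>j\}.
\]
By left-continuity, $\{t\le\rho_j\}=\{C_t\le j\}$. If $U\in\U$, Assumption~\ref{ass:R}(iii) applied to $\zeta_l$ shows that $C$ is a.s.\ finite and continuous on $\{\Lambda<\infty\}$, under every $\Q\in\R$.

\begin{lemma}\label{lem:trunc}
Let $\Q\in\R$ satisfy $\E^\Q[\Lambda_\tau]<\infty$, let $U\in\U$, and let $\eta\ge0$ be a finite $\mathcal G^\Q_\tau$-measurable variable. Assume that, for some $y<\infty$,
\begin{equation}\label{eq:star}
\E^\Q\Big[(\eta\ind_{\{\theta=\tau\}}-U_\theta)^++\int_0^\theta U_t\,d\Lambda_t\Big]\le y
\end{equation}
for every $\G^\Q$-stopping time $\theta\le\tau$ with $C_\theta$ bounded. Set $F_c:=\{\inf_{t\le\tau}U_t<-c\}$. Then, for all $l,n,c>0$:
\begin{enumerate}[label=(\roman*)]
\item $\E^\Q\big[\int_0^{\tau\wedge\zeta_l}U_t^-d\Lambda_t\big]\le ye^l$ and $\Q(F_c\cap\{\Lambda_\tau\le l\})\le ye^l/c$;
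\item $\E^\Q[(\eta\wedge n-U^{n,c}_\tau)^+]+o_\Q(U^{n,c})\le y+n\,\E^\Q[(1+\Lambda_\tau)\ind_{F_c}]$;
\item if $\Q$ is calibrated, $\E^\Q[\eta]\le y$.
\end{enumerate}
If $U$ is not Borel, $F_c$ is defined with a Borel function $U'\ge U$ equal to $U$ almost everywhere for $k_\Q+o_\Q$.
\end{lemma}

\begin{proof}
Replacing $U$ by $U'$ preserves \eqref{eq:star} and the finiteness of $C_\tau$, so we may assume that $U$ is Borel. Almost surely, $\tau\le\rho_j$ for $j$ large.

(i) Let $\rho:=\tau\wedge\rho_j$ and $h(s):=\E[\int_0^{\rho\wedge\zeta_s}U_t^-d\Lambda_t]\le j$. By \eqref{eq:star}, $\E[U_\theta^-]\le y+h(s)$ for every stopping time $\theta\le\rho\wedge\zeta_s$. The time change $t=\zeta_r$ gives
\[
h(s)\le\int_0^s\E[U^-_{\rho\wedge\zeta_r}]\,dr\le\int_0^s(y+h(r))\,dr.
\]
By Gronwall's lemma, $y+h(l)\le ye^l$. Hence $\Q(U_\theta<-c)\le ye^l/c$ for all $\theta\le\rho\wedge\zeta_l$. By the section theorem, the same bound holds for the probability that $U_t<-c$ for some $t\le\rho\wedge\zeta_l$. Now let $j\to\infty$.

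(ii) Let $\sigma$ be the d\'ebut of the optional set $\Gamma:=\{(t,\bar\omega):t\le\tau,\ U_t<-c\}$, so that $F_c=\{\sigma<\infty\}$. The section theorem gives stopping times $\sigma_i$ with graph in $\Gamma\cap[\sigma,\sigma+1/i]$ and $\Q(F_c\cap\{\sigma_i=\infty\})\le2^{-i}$. Almost surely, $\sigma_i\to\sigma$ and $\ind_{\{\sigma_i<\infty\}}\to\ind_{F_c}$. We apply \eqref{eq:star} to $\sigma_i\wedge\tau\wedge\rho_j$ and let $i\to\infty$. Fatou's lemma and bounded convergence give
\[
y\ge\E\Big[\ind_{\{\tau\le\rho_j\}}\big((\eta-U_\tau)^+(1-\ind_{F_c})+c\ind_{F_c}\big)+\int_0^{\sigma\wedge\tau\wedge\rho_j}U_t\,d\Lambda_t\Big].
\]
Before $\sigma\wedge\tau$ we have $U_t\ge U_t^{n,c}$. As $\Lambda_\tau$ is integrable, letting $j\to\infty$ yields
\[
y\ge\E\Big[(\eta-U_\tau)^+(1-\ind_{F_c})+c\ind_{F_c}+\int_0^{\sigma\wedge\tau}U^{n,c}_t\,d\Lambda_t\Big].
\]
The claim follows from the two inequalities
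\[
(\eta\wedge n-U^{n,c}_\tau)^+\le(\eta-U_\tau)^+\wedge(n+c),\qquad\int_{\sigma\wedge\tau}^\tau U^{n,c}_t\,d\Lambda_t\le n\Lambda_\tau\ind_{F_c}.
\]

(iii) If $k_\Q=o_\Q$, the left side of (ii) is at least $\E[\eta\wedge n]$. By (i), $\Q(F_c)\to0$ as $c\to\infty$. Let $c\to\infty$, and then $n\to\infty$.
\end{proof}

\subsection{Duality and existence of the jump integrand}

Hypothesis~\ref{hyp} is used only through the following lemma.

\begin{lemma}\label{lem:lim}
Let Hypothesis~\ref{hyp} hold. Consider countably many sequences $(f^j)_j$ of measurable functions on $E$, each uniformly bounded. One can assign to each of them a measurable function $\Lim_jf^j$, lying between $\inf_jf^j$ and $\sup_jf^j$, in an order-preserving way, such that
\[
o_\Q\big(\Lim_jf^j\big)\ge\liminf_jo_\Q(f^j),\qquad\La_\xi\big(\Q,\Lim_jf^j\big)\le\limsup_j\La_\xi(\Q,f^j)
\]
for all $\Q\in\bigcup_l\R_l$ and all bounded payoffs $\xi$.
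\end{lemma}

\begin{proof}
Under (D), apply Mazur's lemma in a weighted countable sum of copies of $L^2(m)$. This gives convex combinations $\tilde f^j$ of $f^j,f^{j+1},\dots$, with the same weights for all the sequences, which converge $m$-a.e. Set $\Lim_jf^j:=\limsup_j\tilde f^j$ at every point of $E$. Then $o_\Q(\tilde f^j)\to o_\Q(\Lim_jf^j)$. Moreover $(a-\Lim_jf^j)^+=\liminf_j(a-\tilde f^j)^+$ everywhere, for every real $a$. We conclude by Fatou's lemma and the convexity of $\La_\xi(\Q,\cdot)$.

Under (M), take the medial limit. It commutes with integrals and satisfies $(a-\Lim_jf^j)^+\le\Lim_j(a-f^j)^+$.
\end{proof}

\begin{lemma}\label{lem:minimax}
Let Hypothesis~\ref{hyp} hold, let $\xi$ be a bounded payoff, and let $\U_c$ be the set of measurable functions with $|U|\le c$. Then
\[
\inf_{U\in\U_c}\sup_{\Q\in\R_l}\La_\xi(\Q,U)=\sup_{\Q\in\R_l}\max_p\big\{\E^\Q[p\,\xi_\tau]-c\|k^p-o_\Q\|\big\},
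\]
where $p$ and $k^p$ are as in Theorem~\ref{thm:recal}.
\end{lemma}

\begin{proof}
For fixed $\Q$, we have $\La_\xi(\Q,U)=\max_p\{\E^\Q[p\,\xi_\tau]-k^p(U)+o_\Q(U)\}$, and the set of weights $p$ is weakly compact in $L^2(\Q)$. By the minimax theorem, the right side of the lemma equals $\sup_\Q\inf_U\La_\xi(\Q,U)$. It remains to exchange this supremum and infimum. Let $v$ be a number smaller than the left side.

Choose Borel functions $f^1,f^2,\ldots\in\U_c$ which are dense in $\U_c$ for the $L^1$ norm of every finite measure. The set $\R_l$ is non-empty and analytic, and the maps $\La_\xi(\cdot,f^i)$ are Borel on it. Their joint graph is thus analytic. So there is a continuous surjection $a\mapsto\Q_a$ from $\mathbb N^{\mathbb N}$ onto $\R_l$ such that every $\ell_i(a):=\La_\xi(\Q_a,f^i)$ is continuous. For $A\subset\mathbb N^{\mathbb N}$, put
\[
\gamma(A):=\inf_{U\in\U_c}\sup_{a\in A}\La_\xi(\Q_a,U).
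\]
If $A_j\uparrow A$, then $\gamma(A_j)\uparrow\gamma(A)$: apply Lemma~\ref{lem:lim} to functions which are $1/j$-optimal for $A_j$. We can therefore choose integers $n_1,n_2,\dots$ successively so that $\gamma(N_j)>v$ for all $j$, where $N_j:=\{a:a_i\le n_i\text{ for }i\le j\}$. The set $N:=\bigcap_jN_j$ is compact.

Let $\ell$ be a finite convex combination of the $\ell_i$. By convexity of $\La_\xi$ in $U$, there are points $a^j\in N_j$ with $\ell(a^j)>v$. A subsequence converges to a point of $N$, so $\max_N\ell\ge v$. The minimax theorem now gives a probability $\pi$ on $N$ with $\int\ell_i\,d\pi\ge v$ for all $i$. The mixture $\Q:=\int\Q_a\,\pi(da)$ belongs to $\R_l$ and satisfies $\La_\xi(\Q,f^i)\ge v$ for all $i$. By density in $L^1(k_\Q+o_\Q)$, we get $\inf_{U\in\U_c}\La_\xi(\Q,U)\ge v$.
\end{proof}

\begin{theorem}[Duality and attainment]\label{thm:dual}
Let Hypothesis~\ref{hyp} hold. For every payoff $\xi$,
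\[
V_0(\xi)=\inf_{U\in\U}\Psi(\xi,U).
\]
If $V_0(\xi)<\infty$, the infimum is attained. The minimiser is Borel under (D) and universally measurable under (M).
\end{theorem}

\begin{proof}
We prove weak duality, then construct bounded approximate multipliers, and finally pass to the limit.

\medskip\textit{Step 1. Weak duality.} Let $y:=\Psi(\xi,U)<\infty$ and $\Q\in\C$. By Assumption~\ref{ass:R}(iii) and $\xi\ge0$, inequality \eqref{eq:star} holds with $\eta=\xi_\tau$. Lemma~\ref{lem:trunc}(iii) gives $\E^\Q[\xi_\tau]\le y$. From now on we may assume that $V:=V_0(\xi)$ is finite.

\medskip\textit{Step 2. Bounded multipliers.} Fix an integer $j\ge1$. Choose $N$ with $j(j+3)2^N/N!<1/j$, and set $c:=j(j+3)(2N+1)$. By \eqref{eq:recalvalue}, for every $\Q\in\R_j$ and every $p$,
\[
\E^\Q[p(\xi_\tau\wedge j)]-c\|k^p-o_\Q\|\le V+j(j+3)2^N/N!.
\]
Lemma~\ref{lem:minimax} then provides a bounded measurable $U^j$ with
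\[
\sup_{\Q\in\R_j}\La_{\xi\wedge j}(\Q,U^j)\le V+1/j.
\]

\textit{Step 3. Limit.} For integers $n,c\ge1$, set $f^{n,c}:=\Lim_j(U^j)^{n,c}$. These functions are non-decreasing in $n$ and non-increasing in $c$. Let $\Q\in\R_l$ and $j\ge l\vee n$. Lemma~\ref{lem:trunc} applies to $U^j$ with $\eta=\xi_\tau\wedge j$ and $y=V+1/j$. Its parts (i) and (ii), followed by Lemma~\ref{lem:lim}, give
\[
o_\Q(f^{n,c})\ge-Ve^l,\qquad\La_{\xi\wedge n}(\Q,f^{n,c})\le V+\frac{n(1+l)Ve^l}{c}.
\]
Let $f^n:=\inf_cf^{n,c}\le n$. By monotone convergence, $f^n$ is $o_\Q$-integrable and $\La_{\xi\wedge n}(\Q,f^n)\le V$. With $U:=\sup_nf^n$, it follows that
\[
\E^\Q[(\xi_\tau\wedge n-U_\tau)^+]+o_\Q(f^n)\le V.
\]
Letting $n\to\infty$, we find that $U$ is $o_\Q$-integrable and $\La_\xi(\Q,U)\le V$.

The set $\{U=-\infty\}$ is null for all these measures $o_\Q$. Resetting $U$ to $0$ there does not increase $\La_\xi$. Thus $U\in\U$ and $\Psi(\xi,U)\le V$.
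\end{proof}

\subsection{Existence of a minimal solution to the 2BSDE}

\begin{theorem}\label{thm:2bsde}
Let $\R=\R(\{0\},\Sigma)$, where $\Sigma$ is a fixed non-empty bounded Borel set, and assume (D). The 2BSDE \eqref{eq:2bsde} has a solution if and only if $V_0(\xi)<\infty$. In that case it has a minimal solution, with initial value $V_0(\xi)$, in which $U$ can be any minimiser from Theorem~\ref{thm:dual}. Every minimal solution satisfies
\[
\E^\Q[K^\Q_\tau]\le V_0(\xi)-\E^\Q[\xi_\tau],\qquad\Q\in\C.
\]
In particular, $\inf_{\Q\in\C}\E^\Q[K^\Q_\tau]=0$, and $K^\Q_\tau=0$ under every optimal $\Q$.
\end{theorem}

\begin{proof}
We first show that every solution dominates the value. We then construct a solution from an auxiliary problem without calibration constraint.

\medskip\textit{Step 1. Lower bound and minimality condition.} Given a solution, set
\[
W_t:=y+\int_0^tZ_s\cdot dX_s-\int_0^tU_s\,d\Lambda_s.
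\]
This process is continuous, starts at $y\ge0$ and dominates $Y\ge0$ before $\tau$. With \eqref{eq:2bsde}, this gives $W_\tau\ge(\xi_\tau-U_\tau)^+$.

Fix $\Q\in\C$ and a stopping time $\theta\le\tau$. The process $W$ is the same functional of $X$ under $\Q$ and under the law of $(X,\theta)$. Hence $W_\theta\ge(\xi_\theta-U_\theta)^+\ge U_\theta^-$. If $C_\theta$ is bounded, the local martingale $\int_0^{\cdot\wedge\theta}Z\cdot dX$ is bounded below, so $\E^\Q[W_\theta+\int_0^\theta U\,d\Lambda]\le y$. Therefore \eqref{eq:star} holds with $\eta:=W_\tau+U_\tau=\xi_\tau+K^\Q_\tau$. By Lemma~\ref{lem:trunc}(iii),
\[
\E^\Q[\xi_\tau+K^\Q_\tau]\le y.
\]
It remains to construct a solution with $y=V_0(\xi)<\infty$. Let $U$ be a Borel minimiser from Theorem~\ref{thm:dual}.

\medskip\textit{Step 2. Auxiliary value process.} The class $\R$ is Borel, and it is stable under conditioning and pasting in the following sense. On $\{\tau>s\}$, the conditional law of $(X_{s+\cdot}-X_s,\tau-s)$ given $\mathcal G_s$ lies a.s.\ in $\R$. Replacing it by any $\mathcal G_s$-measurable kernel with values in $\R$ gives a law in $\R$. As in \cite[Theorem 4.3]{NvH}, this holds because the martingale property is preserved by both operations and the constraint on $\hat\sigma$ is pathwise.

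On $\{C_t<\infty\}$, set $A_t:=\int_0^tU\,d\Lambda$ and $G_t:=(\xi_t-U_t)^++A_t$. For $t<\infty$ and $C_t(\omega)<\infty$, define
\[
v_t(\omega):=\sup\big\{\E^{\Q}[G_{t+\tau}(\omega\otimes_tX)]:\ \Q\in\R,\ C_{t+\tau}(\omega\otimes_tX)\in L^\infty(\Q)\big\},
\]
where $\otimes_t$ denotes concatenation. Then $v_t\ge G_t\ge A_t$ and $v_0\le\Psi(\xi,U)=y$.

Let $v^i_t$ be the same supremum under the constraint $C_{t+\tau}\le i$, so that $v^i_t\uparrow v_t$. Each $v^i_t$ is a supremum of a Borel function over the sections of a Borel set. By \cite[Propositions 7.47 and 7.50]{BS}, it is universally measurable, and on $\{C_t\le i\}$ some universally measurable kernel achieves at least $(v^i_t-1/i)\wedge i$.

For $t\in[0,\infty]$, let
\[
M^j_t:=\begin{cases}v_t\ind_{\{t<\tau\}}+G_\tau\ind_{\{t\ge\tau\}}&\text{if }C_{t\wedge\tau}\le j,\\ -j&\text{otherwise.}\end{cases}
\]
Then $M^j\ge-j$ and $M^j_0\le y$. We claim that $\E^\Q[M^j_t|\mathcal G_s]\le M^j_s$ for all $s<t\le\infty$ and $\Q\in\R$.

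Outside $\{\tau>s,\ C_s\le j\}$ we have $M^j_t=M^j_s$. On this event, we modify the conditional law given $\mathcal G_s$ in two ways. On $\{C_{t\wedge\tau}>j\}$ we stop at $\rho_j$, which earns $G_{\rho_j}\ge-j$. On $\{\tau>t,\ C_t\le j\}$ we paste at time $t$ the kernel chosen for $v^i_t$, with $i\ge j$. The resulting law is admissible in the definition of $v_s$. Letting $i\to\infty$ proves the claim.

\medskip\textit{Step 3. Decomposition.} Let $\hat v_t$ be the upper limit of $v_q$ as rational $q>t$ decrease to $t$, and set
\[
M_t:=\hat v_t\ind_{\{t<\tau\}}+G_\tau\ind_{\{t\ge\tau\}}.
\]
Almost surely $\rho_j<\rho_{j+1}$ on $\{\rho_j<\infty\}$. Hence $M$ agrees on $[0,\rho_j]$ with the right-limit regularisation of $M^{j+1}$. Under every $\Q\in\R$, the process $M_{\cdot\wedge\rho_j}$ is therefore a c\`adl\`ag $\G^\Q$-supermartingale on $[0,\infty]$, bounded below, with $\E^\Q[M_0]\le y$.

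The class $\R$ contains every $\Q'\ll\Q$ under which $X$ is a $\G$-local martingale. Conditioning on $\{M_0>y\}$, if this event were not null, would give a contradiction, so $M_0\le y$. The optional decomposition theorem \cite{Kra} states that a process bounded below, which is a supermartingale under all equivalent local martingale measures for $X$, is its initial value plus an integral against $X$ minus an adapted non-decreasing process. Thus there is an integrand $Z^{\Q,j}$ for which
\[
y+\int_0^\cdot Z^{\Q,j}\cdot dX-M_{\cdot\wedge\rho_j}
\]
is non-negative and non-decreasing. This extends to $t=\infty$: the integral is bounded below and so converges, and the terminal value of the supermartingale is at most its limit.

Taking $\tau=\infty$ shows that $\hat v$ is a semimartingale on each $[0,\rho_j]$ in every model. The pathwise construction of \cite{Kar} gives one version of $[\hat v,X]$ for all models. Set
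\[
Z_t:=\hat\sigma_t^{\oplus}\,\frac{d[\hat v,X]_t}{dt},
\]
where $\oplus$ is the pseudo-inverse and the derivative is a left derivative, set to $0$ where it does not exist. The process $X$ is continuous, and $M$ differs from $\hat v_{\cdot\wedge\tau}$ by a single jump. Taking covariations with $X$ therefore gives $\hat\sigma Z^{\Q,j}=\hat\sigma Z$ a.e.\ on $[0,\tau\wedge\rho_j]$. The two stochastic integrals agree there.

\medskip\textit{Step 4. The solution.} Define
\begin{align*}
Y_t&:=(\hat v_t-A_t)\ind_{\{t<\tau\}}+\xi_\tau\ind_{\{t\ge\tau\}},\\
K^\Q_t&:=y+\int_0^{t\wedge\tau}Z_s\cdot dX_s-M_t+(U_\tau-\xi_\tau)^+\ind_{\{t\ge\tau\}}.
\end{align*}
If $\Lambda_\tau<\infty$ a.s., then $\tau\le\rho_j$ for $j$ large, so $K^\Q$ is non-negative and non-decreasing by Step 3. We have $Y\ge0$ because $v\ge A$, and \eqref{eq:2bsde} follows by substitution.
\end{proof}

\section{Application to stochastic control in erratic environments}\label{sec:control}

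We return to the two problems of \cite{GM}, volatility control and volatility ambiguity, with the hazard known only given $S$. We then treat the case where only the law of the horizon is known.

\subsection{The volatility control case}

Take $\R=\R(B,\Sigma)$. Then $V_0(\xi)$ is the best value over the drift, the volatility and all dependence structures compatible with the known hazard. A running cost can be included as a further coordinate of $X$, provided that the drift sets remain convex and the net payoff is bounded below.

\begin{corollary}
Assume Hypothesis~\ref{hyp}, $\Lambda\le l$ and $V_0(\xi)<\infty$. Let $U$ be a minimiser from Theorem~\ref{thm:dual}. Then $V_0(\xi)=\sup_{\Q\in\R}\La_\xi(\Q,U)$. Moreover, $\Q^\star\in\C$ is optimal if and only if
\begin{enumerate}[label=(\roman*)]
\item $\Q^\star$ maximises $\La_\xi(\cdot,U)$ over $\R$,
\item $U_\tau\le\xi_\tau$, $\Q^\star$-a.s.
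\end{enumerate}
\end{corollary}

\begin{proof}
Here $\R=\R_l$, so the first claim is Theorem~\ref{thm:dual}. For $\Q\in\C$, the function $U$ is integrable for $k_\Q=o_\Q$. Hence
\[
\E^\Q[\xi_\tau]+\E^\Q[(U_\tau-\xi_\tau)^+]=\La_\xi(\Q,U)\le V_0(\xi),
\]
and the equivalence follows.
\end{proof}

\subsection{The volatility ambiguity case}

The agent now chooses a non-anticipative effort $\alpha$ in a set $\mathcal A$. It determines a bounded drift $b^\alpha$ and a loss $\xi^\alpha\ge0$, both non-anticipative, and the loss includes the cost of effort. Nature chooses the volatility and the default mechanism, that is, a calibrated law in $\R^\alpha:=\R(\{b^\alpha\},\Sigma)$. Superscripts $\alpha$ refer to this class. The agent's worst-case loss is
\[
\underline V_0:=\inf_{\alpha\in\mathcal A}\sup_{\Q\in\C^\alpha}\E^\Q[\xi^\alpha_\tau].
\]

\begin{corollary}
Assume that each $\R^\alpha$ is non-empty.
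\begin{enumerate}[label=(\roman*)]
\item If each $\R^\alpha$ satisfies Hypothesis~\ref{hyp}, then $\underline V_0=\inf\{\Psi^\alpha(\xi^\alpha,U):\alpha\in\mathcal A,\ U\in\U^\alpha\}$. When this value is finite, $\alpha^\star$ is optimal if and only if some pair $(\alpha^\star,U^\star)$ attains the infimum.
\item Let $\Lambda,\Lambda'\le l$ be two hazards with $\E^\Q[\int_0^\infty|d\Lambda-d\Lambda'|]\le\eps$ for all $\Q\in\bigcup_\alpha\R^\alpha$. If all $\xi^\alpha\le1$, the corresponding worst-case losses differ by at most $(l+3)\varpi(\eps)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:dual} applied to each $\alpha$. For (ii), a law calibrated to one hazard has error at most $\eps$ for the other. We apply \eqref{eq:recalvalue} with $p=1$ in both directions.
\end{proof}

\subsection{The case of a known law}

\begin{theorem}\label{thm:law}
Let $\mu$ be a law on $(0,\infty]$ with no finite atom, $S_t=t$ and $\Lambda_t=-\log\mu((t,\infty])$. Let $\xi$ be a payoff with $\xi\le1$. Then Theorem~\ref{thm:dual} has a Borel minimiser with $|U|\le1$. The function $\psi(t):=U_t-\int_0^tU_s\,d\Lambda_s$, defined on $\{\Lambda<\infty\}$, satisfies $\int\psi\,d\mu=0$ and
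\[
\sup_{\Q\in\R,\ \tau\sim\mu}\E^\Q[\xi_\tau]=\sup_{\Q\in\R,\ \E^\Q[\Lambda_\tau]<\infty}\E^\Q[\xi_\tau-\psi(\tau)].
\]
If $\R$ is as in Theorem~\ref{thm:2bsde}, there is a minimal solution with this $U$ such that $\Q\in\C$ is optimal if and only if $K^\Q_\tau=0$, $\Q$-a.s.
\end{theorem}

\begin{proof}
\textit{Step 1. Lipschitz recalibration.} In the proof of Theorem~\ref{thm:recal}, replace Steps 2 and 3 by the choice $\kappa=rw$, where $r:=d(o-k^p)^+/do$ takes values in $[0,1]$. Both $r$ and $w$ are deterministic up to $\tau$. Hence $\tilde k=w\,k^p$ and $\tilde o=w\,(k^p\wedge o)\le\tilde k$. Moreover, $\delta\le\|(o-k^p)^+\|$ and $\tilde k(E)-\tilde o(E)\le\|(k^p-o)^+\|$. By \eqref{eq:loss},
\[
\E^\Q[p\,\xi_\tau]\le V_0(\xi)+\|k^p-o_\Q\|,\qquad\Q\in\textstyle\bigcup_l\R_l.
\]

\textit{Step 2. Duality.} Lemma~\ref{lem:minimax} with $c=1$ gives $|U^j|\le1$ with $\sup_{\R_j}\La_\xi(\cdot,U^j)\le V_0(\xi)+1/j$. By Lemma~\ref{lem:lim}, $U:=\Lim_jU^j$ is a minimiser. Lemma~\ref{lem:trunc}(ii), with $n=c=1$ and $F_1=\emptyset$, gives $\E^\Q[\xi_\tau-\psi(\tau)]\le V_0(\xi)$ whenever $\E^\Q[\Lambda_\tau]<\infty$. For $\Q\in\C$ we have $\int\psi\,d\mu=k_\Q(U)-o_\Q(U)=0$, which gives the reverse inequality.

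\medskip\textit{Step 3. Optimality.} Take the solution constructed in Theorem~\ref{thm:2bsde}, which already shows that $K^\Q_\tau=0$ is necessary. The process $A$ is deterministic, and stopping at a constant time gives $A_t\le V_0(\xi)\le1$. Hence $G\le3$, $\hat v\le3$ and $-\Lambda_\tau\le M\le3$.

If $\Q\in\C$ and $K^\Q_\tau=0$, then $M=V_0(\xi)+\int_0^{\cdot\wedge\tau}Z\cdot dX$. By the bounds on $M$, this integral is a uniformly integrable martingale. Taking expectations in \eqref{eq:2bsde} gives $\E^\Q[\xi_\tau]=V_0(\xi)+\int\psi\,d\mu=V_0(\xi)$.
\end{proof}

\appendix

\section{Optimality of the rate and role of the domination hypothesis}\label{app}

\begin{proposition}
Let $d=1$ and $\R=\R(\{0\},\{1\})$. For every $n\ge2$, there exist a covariate, a hazard $\Lambda\le1$ and a law $\Q\in\R$ with error $\eps:=\|k_\Q-o_\Q\|=n^{-n}/2$, such that
\[
\sup_F|\Q(F)-\Q'(F)|\ge n\eps/2\qquad\text{for all }\Q'\in\C.
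\]
Since $n\sim\log(1/\eps)/\log\log(1/\eps)$, the order in Theorem~\ref{thm:recal} cannot be improved.
\end{proposition}

\begin{proof}
Under every law in $\R$, $X$ is a Brownian motion. Let $I\in\{0,\dots,n\}$ be a function of $X_1$ which equals $i$ with probability $m_i:=n^{i-n}/2$, for $1\le i\le n$. On $\{I=0\}$, let $S$ and $\Lambda$ vanish. On $\{I\ge1\}$, set
\[
S_t:=I\,\ind_{\{1\le t<2\}}+(I+1)\ind_{\{t\ge2\}},\qquad\Lambda_t:=\tfrac1n\big((t-1)^+\wedge1\big).
\]
Under $\Q$, let $\tau=2$ if $1\le I<n$, and $\tau=\infty$ otherwise. For $2\le i\le n$, we have $k_\Q(\{i\})=m_{i-1}=m_i/n=o_\Q(\{i\})$. The only error is at $i=1$, where $k_\Q$ has no mass and $o_\Q$ has mass $m_1/n=\eps$.

Let $f(0):=0$ and $f(i):=n+1-i$ for $1\le i\le n+1$. Set
\[
\phi:=f_\tau-\int_0^\tau f_t\,d\Lambda_t-f(I).
\]
Then $\phi\le0$ everywhere, and $\phi\ge-2$, $\Q$-a.s. For $\Q'\in\C$, it follows that
\[
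n\eps=\E^{\Q'}[\phi]-\E^\Q[\phi]\le\E^{\Q'}[\phi\vee(-2)]-\E^\Q[\phi\vee(-2)]\le2\sup_F|\Q(F)-\Q'(F)|.\qedhere
\]
\end{proof}

\begin{proposition}
Let $d=1$ and $\R=\R(\{0\},[1,2])$. There exist a covariate, a hazard $\Lambda\le1$ and a payoff $\xi\le1$ such that no Borel $U\in\U$ satisfies $\Psi(\xi,U)=V_0(\xi)$.
\end{proposition}

\begin{proof}
For $i=0,1$, let $\mathcal M_i$ be the Borel set of laws on $\{0,1\}^{\mathbb N}$ under which the coordinates $x_n$ tend to $i$ in probability. Blackwell \cite{Bla} proved that no Borel function equals $i$ almost surely under every law in $\mathcal M_i$, for both values of $i$.

Choose a Borel bijection $a\mapsto\pi_a$ from $[1,2]$ onto $\mathcal M_0\cup\mathcal M_1$, and set $\Pi:=\pi_{\langle X\rangle_1}$. Let $T\le2$ be the time at which $\langle X\rangle-\langle X\rangle_1$ reaches $1$. Under every $\Q\in\R$, the variable $X_T-X_1$ is standard Gaussian and independent of $\mathcal G_1$. So there is a Borel function $\Xi$ of $(\Pi,X_T-X_1)$ whose conditional law given $\Pi$ is $\Pi$, in every model. Let $S_t$ be an extra isolated point for $t<2$, and $S_t:=\Xi$ for $t\ge2$. Set
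\[
\Lambda_t:=\big((t-2)^+\wedge1\big)\ind_{\{\Pi\in\mathcal M_0\}},\qquad\xi_t:=\ind_{\{t=2,\ \Pi\in\mathcal M_1\}}.
\]
For $\Q\in\C$,
\[
\E^\Q[\xi_\tau]\le\liminf_nk_\Q(x_n=1)=\liminf_no_\Q(x_n=1)\le\lim_n\Q(\Pi\in\mathcal M_0,\ \Xi_n=1)=0.
\]
Hence $V_0(\xi)=0$.

Suppose that $U$ is Borel and $\Psi(\xi,U)=0$. Consider the model with constant $\hat\sigma=a$. If $\pi_a\in\mathcal M_1$, stopping at time $2$ gives $U\ge1$, $\pi_a$-a.s. If $\pi_a\in\mathcal M_0$, stop at time $3$ on $\{U(\Xi)>0\}$ and at time $2$ otherwise. This gives $\int U^+d\pi_a\le0$. The function $\ind_{\{U>0\}}$ then contradicts Blackwell's theorem.
\end{proof}

\end{document}
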